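# THE NUMBER OF FALSE OPTIMAL VALUES OF QUASICONVEX POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once one solution of a quasiconvex quadratic program is known, a single gradient equation describes all solutions. For polynomials of higher degree this equation may hold at nonoptimal points. We estimate the largest number of objective values at such points in dimension $n\ge2$. For polynomials of degree at most $5m+1$, $m\geq1$, that are quasiconvex on an open convex set containing the feasible set, this number lies between $m^n/4$ and $5m^n/2$. If quasiconvexity is required only on the feasible set, it equals $1$ for cubics and is at least $2^n$ for quartics.

2020 *Mathematics Subject Classification:* 90C26, 90C23, 26B25, 14C17.

*Key words:* quasiconvex polynomial, solution set, stationary value, Bézout's theorem.

**1. Introduction.** Let $f$ be a real polynomial on $\mathbb R^n$, and let $S\subset\mathbb R^n$ be convex. We study the problem

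$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad x\in S,$$

assuming that a point $\bar x$ of its solution set $\bar S$ is given. Put

$$S^*:=\{z\in S\mid\langle\nabla f(z),\bar x-z\rangle=\langle\nabla f(\bar x),z-\bar x\rangle\}.$$

Following Mangasarian [12] and Jeyakumar and Yang [11], Ivanov [9] proved that $\bar S=S^*$ for pseudoconvex programs. He also proved it for quasiconvex quadratic programs [9, Theorem 4.1], and deduced that a quasiconvex quadratic function which attains its minimum on an open convex set is pseudoconvex there. Our aim is to measure how much of this survives in higher degree.

We call the points of $S^*\setminus\bar S$ *false solutions*, and the values of $f$ at them *false values*. Let $N(n,d)$ be the largest number of false values of a program (P) in which $\deg f\le d$ and $f$ is quasiconvex on an open convex set $X\supset S$. Let $M(n,d)$ be the same quantity when $f$ is only required to be quasiconvex on $S$. The argument of [9] gives $N(n,2)=M(n,2)=0$.

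Later characterizations for quasiconvex programs do not count false solutions. Suzuki and Kuroiwa [15] replace the gradient by the Greenberg–Pierskalla subdifferential. Ivanov [10] discards the stationary points when $\nabla f(\bar x)\ne0$, and assumes pseudoconvexity off $\bar S$ when $\nabla f(\bar x)=0$. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] showed that a polynomial which is quasiconvex on $\mathbb R^n$ depends on one linear form if its degree is odd, and is convex if it is homogeneous of even degree. Such polynomials have fewer than $d/2$ false values. The only general upper estimate that we know in the literature is the classical bound $(d-1)^n$ for the number of stationary values of an arbitrary polynomial.

Our main result is that, for all $n\ge2$ and $d\ge6$,

$$\frac14\left\lfloor\frac{d-1}5\right\rfloor^n\le N(n,d)\le\frac52\left(\frac{d-1}5\right)^n.$$

When $5$ divides $d-1$, this determines $N(n,d)$ up to a factor of ten in every dimension.

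Section 2 contains two lemmas on quasiconvex polynomials. The upper bound is proved in Section 3, and the examples are constructed in Section 4. In Section 5 we show that $M(n,3)=1$, that $M(n,4)\ge2^n$, and that $\lfloor d/2\rfloor^{n-1}\le M(n,d)\le(d-1)^n$ for $d\geq4$.

**2. Preliminaries.** A function is *quasiconvex* on a convex set $K$ if its maximum over each segment in $K$ is attained at an endpoint. A point is *stationary* if the gradient vanishes there. For vectors $a,b$ we write

$$f_a(x)=\langle\nabla f(x),a\rangle,\qquad f_{ab}(x)=\langle a,\nabla^2f(x)b\rangle.$$

The first lemma is a form of the classical second-order criteria [2, 4].

**Lemma 2.1.** *Let $f$ be a polynomial, and let $K\subset\mathbb R^n$ be convex with nonempty interior.*

a) *If $f$ is quasiconvex on $K$, then for all $a,b\in\mathbb R^n$*

$$f_b^2f_{aa}-2f_af_bf_{ab}+f_a^2f_{bb}\ge0\quad\text{on }K.\tag{1}$$

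b) *Let $n\ge2$, and let $Z$ be a finite set. Suppose that for every $x\in\operatorname{int}K\setminus Z$ and every unit vector $v$*

$$f_v(x)=0\quad\text{implies}\quad f_{vv}(x)>0.\tag{2}$$

*Then $f$ is quasiconvex on $K$.*

P r o o f. a) Let $x\in\operatorname{int}K$ and $v=f_b(x)a-f_a(x)b$. Then $f_v(x)=0$, and the left side of (1) equals $f_{vv}(x)$. If it were negative, $f$ would have a strict local maximum at $x$ along a line, contrary to quasiconvexity. The inequality extends to $K$ by continuity.

b) By (2), the maximum of $f$ over a nondegenerate segment in $\operatorname{int}K\setminus Z$ is not attained at an inner point. Since $n\geq2$, every segment in $K$ is a limit of such segments. □

The next fact goes back to Ferland [5]; see also [4]. We include a proof for polynomials.

**Lemma 2.2.** *Let the polynomial $f$ be quasiconvex on a convex set $K$ with nonempty interior. If $x,z\in K$, $f(x)<f(z)$ and $\langle\nabla f(z),x-z\rangle\ge0$, then $\nabla f(z)=0$. In particular, if $S\subset K$, then every false solution of* (P) *is stationary.*

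P r o o f. Put $a=x-z$ and $\varphi(t)=f(z+ta)-f(z)$. We have $\varphi\le0$ on $[0,1]$, $\varphi(1)<0$ and $\varphi'(0)\ge0$. Hence $\varphi(t)=-ct^k+O(t^{k+1})$ with $c>0$ and $k\ge2$. If $f_b(z)\ne0$ for some $b$, then (1) gives $\varphi''(t)\ge-C|\varphi'(t)|$ for some constant $C$ and all small $t>0$. This contradicts the expansion.

The last claim follows because $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in S$. □

**3. An upper bound for programs that are quasiconvex on an open set.** Consider affine coordinates $(u,y)=(u_1,\dots,u_{n-1},y)$ with origin at a point $z$. Give the monomial $u^\alpha y^\beta$ the *weight* $|\alpha|+2\beta$. Denote by $W_k$ the ideal spanned by the monomials of weight at least $k$.

**Lemma 3.1.** *Let the polynomial $f$ be quasiconvex on the open convex set $X$. Let $z\in X$ be a stationary point that does not minimize $f$ on $X$. Then $f-f(z)\in W_6$ in suitable affine coordinates with origin at $z$.*

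P r o o f. Assume that $z=0$ and $f(0)=0$. Let $P$ be the lowest nonzero homogeneous part of $f$, and let $k\ge2$ be its degree. If $k\ge6$, any coordinates will do, so let $k\le5$.

The form $P$ is quasiconvex on $\mathbb R^n$, because it is the pointwise limit of $t^{-k}f(tx)$ as $t\downarrow0$. On the nonempty open set $\{x\in X\mid f(x)<0\}$ we have $f(tx)\le0$ for $0<t<1$, and hence $P\le0$. Thus $P$ takes a negative value. If $k$ were even, we would have $0=P(0)\le\max\{P(x),P(-x)\}=P(x)$ for all $x$. Therefore $k\in\{3,5\}$.

A polynomial of odd degree that is quasiconvex on $\mathbb R^n$ is a polynomial in one linear form [1, Proposition 4.6]. So we may choose coordinates in which $P=y^k$. If $k=5$, all other monomials of $f$ have degree at least $6$, and we are done.

Let $k=3$. All other monomials have degree at least $4$, so

$$f=y^3+B_4(u)+yB_3(u)+B_5(u)+R,$$

where $B_i$ is a form of degree $i$, and $R\in W_6$ has no term $y^3$. Suppose that the numbers $b_i=B_i(u)$ are not all zero for some fixed $u$. Take

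- $\omega=4/3$ if $b_4\ne0$;
- $\omega=3/2$ if $b_4=0$ and $b_3\ne0$;
- $\omega=5/3$ if $b_4=b_3=0$.

Consider $t^{-3\omega}f(tsu,t^\omega y)$ as a function of $(s,y)\in\mathbb R^2$, and let $t\downarrow0$. The contribution of $R$ tends to zero, since $\omega<2$. The limit is, respectively,

$$y^3+b_4s^4,\qquad y^3+b_3s^3y,\qquad y^3+b_5s^5,$$

and it must be quasiconvex on $\mathbb R^2$.

The second function has a strict local maximum in $y$ when $b_3s^3<0$. For the function $y^3+b_is^i$, $i\in\{4,5\}$, take the coordinate directions in (1). At $s=1$ the left side is $6i^2b_i^2y+O(y^4)$, which is negative for small $y<0$. Each case gives a contradiction. Hence $B_3=B_4=B_5=0$. □

The lemma explains the number five: the singularity $y^3+u_1^6+\dots+u_{n-1}^6$ has Milnor number $2\cdot5^{n-1}$. However, the stationary points of $f$ need not be isolated, so we cannot simply add Milnor numbers. We use the intersection procedure of Stückrad and Vogel (see [6]), which also underlies the Lê cycles of Massey [13], together with a weighted multiplicity.

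We recall the facts needed. A *cycle* will mean a finite sum, with nonnegative integer coefficients, of irreducible subvarieties of $\mathbb C^n$ of the same dimension. Let $Y$ be irreducible of positive dimension, and let the polynomial $g$ not vanish identically on $Y$. Then $Y\cdot g$ is the sum of the components $Y'$ of $Y\cap\{g=0\}$, taken with coefficients $\operatorname{length}(\mathcal O_{Y,Y'}/(g))$. In particular, $Y\cdot g^2=2\,(Y\cdot g)$.

The degree of a variety is that of its projective closure. Let $\mathfrak m$ be the maximal ideal of a point $z$, and let $\mathfrak q$ be $\mathfrak m$-primary. We write $e(\mathfrak q,Y)$ for the Samuel multiplicity of $\mathfrak q$ in $\mathcal O_{Y,z}$, with the value $0$ if $z\notin Y$. All these notions extend additively to cycles, and they have the following properties:

1. $\deg(Y\cdot g)\le\deg g\,\deg Y$ (Bézout's theorem [8, Theorem I.7.7]).
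2. $e(\mathfrak m,Y)\le\deg Y$, also when $\dim Y=0$ [7, Chapter 12].
3. If $g\in\mathfrak q^k$, $k\geq1$, then $e(\mathfrak q,Y\cdot g)\ge k\,e(\mathfrak q,Y)$ [14, Theorems 14.7 and 14.9].

**Theorem 3.1.** *Let $d\ge6$, and let $f$ be a polynomial of degree at most $d$ that is quasiconvex on an open convex set $X\subset\mathbb R^n$. Then $f$ takes at most $\frac52\left(\frac{d-1}5\right)^n$ values at the stationary points in $X$ that do not minimize it on $X$. Consequently,*

$$N(n,d)\le\frac52\left(\frac{d-1}5\right)^n.$$

P r o o f. The second claim follows from the first by Lemma 2.2. Put $D=d-1$, and let $z_1,\dots,z_r$, $r\ge1$, be nonminimal stationary points with distinct values. At each of them fix the coordinates of Lemma 3.1.

Let $\Sigma$ be the zero set of $\nabla f$ in $\mathbb C^n$. The function $f$ is constant on each irreducible subvariety of $\Sigma$, because its differential vanishes on the smooth locus, which is connected and dense. Hence such a subvariety contains at most one point $z_i$.

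We construct cycles $\Gamma_j$ and $\Lambda_j$ of dimension $j$, possibly zero, starting from $\Gamma_n=\mathbb C^n$. Suppose that $j\geq1$ and that no component of $\Gamma_j$ lies in $\Sigma$. For $v_j\in\mathbb C^n$ outside finitely many proper subspaces, the derivative $g_j$ of $f$ in the direction $v_j$ does not vanish identically on any component of $\Gamma_j$. Choose such a vector. For $j=n$ require also that $v_n$ has a nonzero $y$-component in each of the $r$ coordinate systems. Write

$$\Gamma_j\cdot g_j=\Gamma_{j-1}+\Lambda_{j-1},$$

where $\Lambda_{j-1}$ collects the components contained in $\Sigma$. Property 1 gives $\deg\Gamma_{j-1}+\deg\Lambda_{j-1}\le D\deg\Gamma_j$. Multiplying by $D^{j-1}$ and summing, we obtain

$$\sum_{j=0}^{n-1}D^j\deg\Lambda_j\le D^n.\tag{3}$$

Now fix $z_i$ and put $\mathfrak q=W_2=(y)+\mathfrak m^2$. Inspection of monomials shows that $\mathfrak q^k=W_{2k}$. For a cycle $Y$ of dimension $j$ define

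$$\nu_i(Y)=2^{-j}e(\mathfrak q,Y).$$

The number of monomials of weight less than $2k$ is asymptotic to $(2k)^n/(2\,n!)$, so $\nu_i(\mathbb C^n)=1/2$. Since $\mathfrak m^2\subset\mathfrak q$, Property 2 gives

$$\nu_i(Y)\le2^{-j}e(\mathfrak m^2,Y)=e(\mathfrak m,Y)\le\deg Y.\tag{4}$$

If $g\in W_k$, then $g^2\in\mathfrak q^k$. Whenever $Y\cdot g$ is defined, Property 3 applied to $g^2$ gives

$$\nu_i(Y\cdot g)\ge k\,\nu_i(Y).\tag{5}$$

By Lemma 3.1, $\partial f/\partial y\in W_4$, while the derivatives in $u_1,\dots,u_{n-1}$ belong to $W_5$. Thus $g_n\in W_4$, and (5) yields

$$\nu_i(\Gamma_{n-1})+\nu_i(\Lambda_{n-1})\ge2.$$

For $1\le j<n$ choose $\lambda\in\mathbb C$ such that $v_j-\lambda v_n$ has zero $y$-component. Then $g_j-\lambda g_n\in W_5$. This polynomial coincides with $g_j$ on every component of $\Gamma_j$, because $g_n$ vanishes there. Hence, by (5),

$$\nu_i(\Gamma_{j-1})+\nu_i(\Lambda_{j-1})\ge5\,\nu_i(\Gamma_j).$$

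Finally, $\nu_i(\Gamma_0)=0$, since $z_i\in\Sigma$. Combining these relations, we get

$$\sum_{j=0}^{n-1}5^j\nu_i(\Lambda_j)\ge2\cdot5^{n-1}.\tag{6}$$

Each component of $\Lambda_j$ contains at most one $z_i$, so (4) implies $\sum_i\nu_i(\Lambda_j)\le\deg\Lambda_j$. Sum (6) over $i$, and use $D\ge5$ and (3):

$$2r\cdot5^{n-1}\le\sum_{j=0}^{n-1}5^j\deg\Lambda_j\le D^n.$$

This is the required estimate. □

**Remark 3.1.** The construction leading to (3) applies to every nonconstant polynomial of degree at most $d$, where $d\geq2$. Each point of $\Sigma$ lies on some $\Lambda_j$, since otherwise it would lie on every $\Gamma_j$, including $\Gamma_0$. This recovers the classical bound $(d-1)^n$ for the number of stationary values.

**4. Quasiconvex polynomial programs with many false values.** From now on $n\ge2$. We start from a radial polynomial that is stationary on several spheres, and perturb it so that a finite grid of stationary points remains on each sphere. Sums of polynomials in separate variables are a familiar source of many singular points; see Chmutov [3]. Here the perturbation must also separate their values and preserve quasiconvexity.

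**Lemma 4.1.** *Let $m$ and $q$ be positive integers. There are reals $\lambda_1,\dots,\lambda_{n-1}$ and a polynomial $T$ of degree $m$, with $m$ distinct roots in $(-n^{-1/2},n^{-1/2})$, such that*

$$\psi(x)=\sum_{i=1}^{n-1}\lambda_i\int_0^{x_i}T(t)^q\,dt$$

*takes $m^{n-1}$ distinct values on the set $L=\{x\in\mathbb R^n\mid T(x_1)=\dots=T(x_{n-1})=0\}$. If $m\ge2$, then $T$ can be chosen with roots of both signs.*

P r o o f. Let $T(t)=\prod_{j=1}^m(t-t_j)$. For $i\ne j$ the integral of $T^q$ from $t_i$ to $t_j$ is a polynomial in $t_1,\dots,t_m$. It is nonzero when $t_i\neq t_j$ and no other root lies between them. Thus all these integrals are nonzero on a dense set of choices of roots. For such a choice it remains to take $(\lambda_i)$ outside finitely many hyperplanes. □

The set $L$ consists of $m^{n-1}$ parallel lines. Each of them meets every sphere $\|x\|^2=j$, $j\ge1$, in two points.

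**Theorem 4.1.** *Let $n\ge2$, $d\ge6$, $m=\lfloor(d-1)/5\rfloor$ and $k=\lceil m/4\rceil$. Put $X=\mathbb R^n$ if $d$ is even, and $X=\{x\mid\|x\|^2<k+1\}$ if $d$ is odd. There is a polynomial $f$ of degree at most $d$, quasiconvex on $X$, such that* (P) *with $S=X$ is solvable and has at least $km^{n-1}$ false values. In particular, $N(n,d)\ge m^n/4$.*

P r o o f. Take $T$, $\psi$ and $L$ from Lemma 4.1 with $q=5$, and put $G(x)=\sum_{i<n}T(x_i)^4$. By Hermite interpolation there is a polynomial $A$ of degree at most $2k-1$ such that

$$A(j)=0,\qquad A'(j)=1,\qquad j=1,\dots,k.$$

Let $l=\lfloor d/2\rfloor$. Since $4k+2\le m+5\le d$, we have $l\ge2k+1$. Define the polynomial $p$ of degree $l$ by

$$p(0)=0,\qquad p'(s)=(1+s)^{l-2k-1}\prod_{j=1}^k(s-j)^2.$$

It is strictly increasing on $[0,\infty)$. For $0<\eta\le1$ put

$$\Phi(s,x)=p(s)+\eta^4A(s)G(x)+\eta^6\psi(x),\qquad f(x)=\Phi(\|x\|^2,x).$$

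The three terms of $f$ have degrees at most $2l$, $4k-2+4m$ and $5m+1$. None of these exceeds $d$.

Let $Z$ be the finite set of points of $L$ with $\|x\|^2\in\{1,\dots,k\}$. All first derivatives of $\Phi$ vanish at $(\|z\|^2,z)$ for $z\in Z$, so these points are stationary for $f$. The values of $f$ on $Z$ have the form $p(j)+\eta^6\psi(z)$. For small $\eta$ there are exactly $km^{n-1}$ of them.

We verify (2) for small $\eta$. Let $x\in X\setminus Z$, $\|v\|=1$ and $f_v(x)=0$. Put $s=\|x\|^2$ and $\sigma=2\langle x,v\rangle$. A subscript $v$ on $\Phi$ denotes differentiation in the second argument. Then

$$\sigma\Phi_s+\Phi_v=0,\qquad f_{vv}=2\Phi_s+\sigma^2\Phi_{ss}+2\sigma\Phi_{sv}+\Phi_{vv}.\tag{7}$$

Fix $\gamma\in(0,1/2)$ such that $A'\ge1/2$ on each interval $[j-\gamma,j+\gamma]$, $1\le j\le k$. Below, $c$ and $C$ denote positive constants independent of $x$, $v$ and $\eta$.

*First case:* $|s-j|\le\gamma$ for some $j\in\{1,\dots,k\}$. Put

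$$\tau=\max_{i<n}|T(x_i)|,\qquad w=\max\{|s-j|^{1/2},\eta\tau\}.$$

Here $x$, $\tau$ and $w$ are bounded, and $w>0$ because $x\notin Z$. Differentiation gives

$$\begin{aligned}
\Phi_s&\ge c\,\big((s-j)^2+\eta^4\tau^4\big)\ge cw^4,\\
|\Phi_{ss}|&\le C\big(|s-j|+\eta^4\tau^4\big)\le Cw^2,\\
|\Phi_v|&\le C\big(\eta^4|s-j|\tau^3+\eta^6\tau^5\big)\le C\eta w^5,\\
|\Phi_{sv}|&\le C\eta^4\tau^3\le C\eta w^3,\\
|\Phi_{vv}|&\le C\big(\eta^4|s-j|\tau^2+\eta^6\tau^4\big)\le C\eta^2w^4.
\end{aligned}$$

The first equation in (7) yields $|\sigma|\le C\eta w$. The second then yields

$$f_{vv}(x)\ge(c-C\eta^2)w^4.$$

*Second case:* $|s-j|>\gamma$ for all $j\in\{1,\dots,k\}$. Put $R=1+\|x\|$ and $h(x)=f(x)-p(\|x\|^2)$. Then

$$p'(s)\ge cR^{2l-2},\quad|p''(s)|\le CR^{2l-4},\quad|h_v|\le C\eta^4R^{2l-1},\quad|h_{vv}|\le C\eta^4R^{2l-2}.$$

The last two estimates hold for even $d$ because $\deg h\le2l$, and for odd $d$ because $X$ is bounded. From $\sigma p'(s)+h_v=0$ we get $|\sigma|\le C\eta^4R$. Hence

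$$f_{vv}(x)=2p'(s)+\sigma^2p''(s)+h_{vv}\ge(c-C\eta^4)R^{2l-2}.$$

Thus (2) holds for all sufficiently small $\eta$, and $f$ is quasiconvex on $X$ by Lemma 2.1.

For small $\eta$ we also have $f>f(0)$ on the sphere $\|x\|^2=1/2$. By quasiconvexity the same inequality holds at all points of $X$ outside this sphere. Therefore $f$ attains its minimum on $X$, and no point of $Z$ is a minimizer. Every minimizer $\bar x$ is stationary, so $Z\subset S^*\setminus\bar S$. □

**Corollary 4.1.** *For all $n\ge2$ and $m\ge1$,*

$$\tfrac14m^n\le N(n,5m+1)\le\tfrac52m^n.$$

*Moreover, for $n\geq2$ and $d\ge\max\{n,6\}$, the ratio $N(n,d)/(d/5)^n$ lies between two positive absolute constants.*

P r o o f. Combine Theorems 3.1 and 4.1. For the second claim use $\lfloor(d-1)/5\rfloor\ge(d-5)/5$ and $(1-5/d)^n\ge(1-5/d)^d\ge6^{-6}$. □

For example, among polynomials of degree at most $16$ that are quasiconvex on all of $\mathbb R^n$, the largest number of nonminimal stationary values lies between $3^{n-1}$ and $\frac52\cdot3^n$.

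**5. Programs that are quasiconvex only on the feasible set.** Lemma 3.1 does not apply at boundary points, and the count changes. Cubics still admit a bound independent of the dimension.

**Theorem 5.1.** *If a polynomial of degree at most three is quasiconvex on $S$, then* (P) *has at most one false value. Moreover, $M(n,3)=1$.*

P r o o f. Passing to the affine hull of $S$ does not change $S^*$, so we may assume that $S$ has nonempty interior. Let $z$ and $z'$ be false solutions. They are stationary by Lemma 2.2. Put $a=\bar x-z$ and $b=z'-z$.

Since $z\in S^*$, the derivative of $t\mapsto f(z+ta)$ vanishes at both $0$ and $1$. Hence it equals $\kappa t(1-t)$ for some $\kappa$. From $f(\bar x)<f(z)$ we get $f_{aa}(z)=\kappa<0$.

Evaluate (1) at $z+tb$, divide by $t^2$, and let $t\downarrow0$. This gives

$$f_{bb}(z)\big(f_{aa}(z)f_{bb}(z)-f_{ab}(z)^2\big)\ge0.$$

Since $f_{aa}(z)<0$, it follows that $f_{bb}(z)\le0$. By symmetry, $f_{bb}(z')\le0$.

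The derivative of $t\mapsto f(z+tb)$ has the form $\mu t(1-t)$. The last two inequalities say that $\mu\le0$ and $-\mu\le0$. Thus $f(z)=f(z')$.

One false value occurs for $f(x)=3x_1^2-2x_1^3$ on $[0,1]^n$, with $\bar x=0$. □

In degree four the number is already exponential.

**Example 5.1.** *The quartic*

$$f(x)=-4\big(n-\|x\|^2\big)^2+\sum_{i=1}^n\Big((1-x_i^2)^2+2^{-i}(x_i^3-3x_i)\Big)$$

*is quasiconvex on $S=[-1,1]^n$. All $2^n$ vertices of $S$ are false solutions, and their values are distinct.*

Indeed, denote the sum by $g$, and put $\rho_i=1-x_i^2$ and $\rho=\sum_i\rho_i$. We have

$$\frac{\partial g}{\partial x_i}=-\rho_i(4x_i+3\cdot2^{-i}),\qquad\frac{\partial^2g}{\partial x_i^2}=8-12\rho_i+6\cdot2^{-i}x_i.$$

So $|g_v|\le6\rho$ and $g_{vv}\ge5-12\rho$ on $S$ for every unit vector $v$. At an interior point, the equation $f_v=16\rho\langle x,v\rangle+g_v=0$ implies $|\langle x,v\rangle|\le3/8$. Then

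$$f_{vv}=16\rho-32\langle x,v\rangle^2+g_{vv}\ge4\rho+\tfrac12>0.$$

By Lemma 2.1, $f$ is quasiconvex on $S$.

Every vertex $z$ is stationary. The values $f(z)=-2\sum_i2^{-i}z_i$ are distinct and exceed $f(0)=n-4n^2$. At any other boundary point some $|x_i|$ equals $1$, and $x_i\,\partial f/\partial x_i=16\rho>0$ there. Hence every minimizer is interior and therefore stationary. Thus all vertices belong to $S^*\setminus\bar S$.

**Theorem 5.2.** *For all $n\ge2$ and $d\ge4$,*

$$\max\{2^n,\lfloor d/2\rfloor^{n-1}\}\le M(n,d)\le(d-1)^n.$$

P r o o f. The upper bound follows from Lemma 2.2 and Remark 3.1, applied in the affine hull of $S$. The bound $2^n$ is Example 5.1.

Apply Lemma 4.1 with $m=\lfloor d/2\rfloor$, $q=1$ and roots of both signs. Let $Z$ be the intersection of $L$ with the unit sphere, and let $S$ be its convex hull. Then $0\in\operatorname{int}S$. Put

$$\rho=1-\|x\|^2,\qquad g=\rho^2+\sum_{i<n}T(x_i)^2+\delta\psi,\qquad f=-\rho^2+\varepsilon g.$$

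We have $\deg f\le d$. At each $z\in Z$ the gradient of $g$ vanishes. For $\delta=0$ its Hessian form there is $8\langle z,v\rangle^2+2\sum_{i<n}T'(z_i)^2v_i^2$, which is positive definite because $z_n\ne0$. Fix $\delta>0$ so small that all these Hessians remain positive definite.

Write $x\in S$ as a convex combination $\sum_{z\in Z}\mu_zz$. Let $z_0$ be a point of $Z$ nearest to $x$, and let $\Delta$ be the least distance between two points of $Z$. Then

$$\rho(x)=\sum_z\mu_z\|z-x\|^2\ge(1-\mu_{z_0})\frac{\Delta^2}4\ge\frac{\Delta^2}8\|x-z_0\|.$$

Consequently, $|g_v|\le C\rho$ and $g_{vv}\ge c-C\rho$ on $S$ for all unit vectors $v$, with constants $c,C>0$. At an interior point, $f_v=4\rho\langle x,v\rangle+\varepsilon g_v=0$ implies $|\langle x,v\rangle|\le C\varepsilon/4$. Hence

$$f_{vv}=4\rho-8\langle x,v\rangle^2+\varepsilon g_{vv}\ge(4-C\varepsilon)\rho+\varepsilon\big(c-C^2\varepsilon/2\big)>0$$

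for small $\varepsilon>0$. By Lemma 2.1, $f$ is quasiconvex on $S$.

The origin is the only minimizer of $-\rho^2$ on $S$. So, for small $\varepsilon$, all minimizers of $f$ are interior and therefore stationary. The points of $Z$ are stationary boundary points, and hence false solutions. Their values $\varepsilon\delta\psi(z)$ give $m^{n-1}$ distinct numbers. □

**Remark 5.1.** Theorems 3.1 and 5.2 show that, for every fixed $d\ge6$, the ratio $M(n,d)/N(n,d)$ grows exponentially with $n$. Thus openness cannot be dropped from Theorem 3.1. Corollary 4.1 gives the exact exponential rate of $N(n,d)$ when $5$ divides $d-1$. We have not determined this rate for the other degrees $d\geq7$, nor the rate of $M(n,d)$ for $d\ge4$.
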